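\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}

\newcommand{\gi}{G\vert I}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
{\Large Unique equilibria in Oracle Games with regular nodes:}

\medskip

{\Large a short proof and two counterexamples}

\bigskip

(Claude. Autonomous unpublished manuscript)
\end{center}

\begin{abstract}
In the Oracle Games of Young and Belmonte, one player pays for a probability of learning the other's action. Their uniqueness theorem assumes that this probability is strictly concave in the payment, that the value of information is nonincreasing, and that each fixed payment leads to a unique equilibrium except at {\it nodes}, where a strategy becomes dominated or undominated. We show that the theorem is false as stated, even for zero-sum games, and give a short proof of a corrected version. Under the original hypotheses an equilibrium exists, and it is unique provided every node satisfies a regularity condition. For differentiable oracles, this condition holds for almost all payoff matrices. We also obtain their necessary and sufficient conditions for equilibrium, with no added hypothesis, from a single identity.
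\end{abstract}

\section{Introduction}

A player who spies on an opponent changes the value of what there is to find out. The more likely the opponent is to be observed, the more cautiously he may play, and the less the observation may be worth. If information also becomes steadily more expensive, one expects its marginal value and marginal cost to meet exactly once.

Costly observation of an opponent's action has been modelled in several ways. \citet{solan2004} let a player buy a noisy signal, and \citet{vardy2004} lets the follower in a Stackelberg game pay to see the leader's move. \citet{kovarik2023} add to a bimatrix game an action that reveals the opponent's choice at a fixed price. They show that the value of information equals this price whenever the action is used with probability strictly between $0$ and $1$, and that equilibria move piecewise linearly with the price. In the Oracle Games of \citet{young2020}, a payment $x$ buys a probability $I(x)$ of learning the opponent's action, and so induces a bimatrix game $M_{I(x)}$.

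Young and Belmonte state two theorems. The first characterizes equilibria by a first order condition. The second, toward which their analysis builds, makes the following claim for strictly concave $I$: if $M_{I(x)}$ has a unique equilibrium away from the nodes, and the value of information is nonincreasing in $x$, then the Oracle Game has a unique equilibrium. We know of no proof or correction of this claim beyond their paper.

We prove the first theorem in full. The second cannot be proved at its stated strength, because it is false: its hypotheses give too little control over the equilibria at a node. Under exactly those hypotheses, we prove that an equilibrium exists, and that there is at most one equilibrium apart from those whose payment is an {\it irregular} node (Definition~\ref{regular}). Uniqueness follows when all nodes are regular, which for differentiable $I$ is the case in almost every game.

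The idea of locating the payment at a monotone crossing is Young and Belmonte's, as is the substitution $u=(1-I)p$ used below. Their proof derives formulas for one player's strategy between nodes, argues that the other's is piecewise constant, treats the endpoints in a separate lemma, and ends with four cases. We avoid these steps by comparing each payment with the payment that would be optimal in response. Away from the nodes, this needs no derivatives and no description of the strategies. At a node we count equations and unknowns, as in one pivot of the algorithm of \citet{lemke1964}. The outside results used for the two theorems are Kakutani's fixed point theorem and the standard description of undominated strategies as best responses.

Section 2 gives the model, the counterexamples and the definition of regularity. Section 3 proves two basic facts, and Section 4 proves the theorems. Section 5, which those proofs do not use, shows that regularity is generic.

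\section{Preliminary Considerations}

Let $G$ be a game with an $m\times n$ matrix $M$ of payoffs $(a_{ij},b_{ij})$ to players A and B. As in \citet{young2020}, A has a unique best response $\alpha_j$ to each column $j$, and the oracle function $I:[0,\infty)\to[0,1]$ is continuous, nondecreasing and concave, with $I(0)=0$. Write $\rho_j=a_{\alpha_jj}$ and $r_j=b_{\alpha_jj}$.

A strategy profile of the Oracle Game $\gi$ is a triple $(p,q,x)$. Player B uses the mixed strategy $q$, and A pays $x$, unobserved by B. With probability $I(x)$ she learns the realized column $j$ and plays $\alpha_j$. Otherwise she uses the mixed strategy $p$. Apart from the payment, the payoffs are those of $M_{I(x)}$, where
$$
M_t=(1-t)M+tR,\qquad R_{ij}=(\rho_j,r_j).
$$
At $t=1$ the strategy $p$ is never used, and we identify profiles that differ only in $p$. The {\it value of information} against $q$ is
$$
V(q)=\sum_j\rho_jq_j-\max_i\sum_j a_{ij}q_j\ \ge 0 .
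$$
A payment $c$ is a {\it node} if some column of $M_{I(x)}$ changes between dominated and undominated at $x=c$. Domination is by mixed strategies, and may be read throughout as either strict or weak.

Both examples below use $I(x)=1-e^{-8x}$ and $c=(\ln 2)/8$, so that $I(c)=\frac12$ and $I'(c)=4$. By Theorem~\ref{conditions} below, every equilibrium of $M_{1/2}$ with $V(q)=\frac14$ gives an equilibrium of $\gi$ with payment $c$.

\subsection{Motivating Example 1}

Consider the zero-sum game with diagonal entries $w=(1,2,2)$:
$$
\begin{array}{c|c|c|c|}
 & B_1&B_2&B_3\\ \hline
A_1&1,-1&0,0&0,0\\ \hline
A_2&0,0&2,-2&0,0\\ \hline
A_3&0,0&0,0&2,-2\\ \hline
\end{array}
$$
Let $t<1$ and $u=(1-t)p$. In $M_t$, column $j$ costs B the amount $w_j(u_j+t)$. In equilibrium A uses row $j$ only if B uses column $j$, so $u_j=\max(\ell/w_j-t,0)$, where $\ell$ is B's least cost. The equation $\sum u_j=1-t$ determines $\ell$.

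For $t<\frac12$ this gives $u=(\frac12,\frac14-\frac t2,\frac14-\frac t2)$. All rows are used, which forces $q=(\frac12,\frac14,\frac14)$ and $V=1$, and no column is dominated. For $t>\frac12$, column $B_1$ is strictly dominant, the only equilibrium is $(A_1,B_1)$, and $V=0$. So $c$ is the only node, and the hypotheses of the original uniqueness theorem hold.

In $M_{1/2}$, however, B is indifferent among all columns against $A_1$. Thus
$$
\left((1,0,0),\ \left(\tfrac78,\ \theta,\ \tfrac18-\theta\right),\ c\right)
$$
has $V(q)=\frac14$ and is an equilibrium of $\gi$ for every $\theta\in[0,\frac18]$. The step that fails is in Case 3 of the original proof, which takes B's equilibrium strategies at a node to be combinations of those on its two sides.

\subsection{Motivating Example 2}

Even the payment need not be unique. Take the commitment game of \citet[Figure 3]{kovarik2023}, with its rows exchanged:
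$$
\begin{array}{c|c|c|}
 & B_1&B_2\\ \hline
A_1&2,1&0,0\\ \hline
A_2&0,3&1,2\\ \hline
\end{array}
$$
In either row of $M_t$, B's payoff from $B_1$ minus his payoff from $B_2$ is $1-2t$. The unique equilibrium is therefore $(A_1,B_1)$ for $t<\frac12$ and $(A_2,B_2)$ for $t>\frac12$. Again $c$ is the only node, and the value of information is zero at every other payment, so the original hypotheses hold. But $V(q)=\min(q_2,2q_1)$, and $\gi$ has the three equilibria
$$
\big(A_1,B_1,0\big),\qquad \big(A_1,(\tfrac34,\tfrac14),c\big),\qquad \big(A_2,(\tfrac18,\tfrac78),c\big).
$$
Such coexistence of pure and mixed equilibria under costly observation is familiar from \citet{vardy2004}.

\subsection{General Definitions}

Let $D$ be A's regret matrix, with entries $d_{ij}=\rho_j-a_{ij}\ge0$. It has exactly one zero in each column, and
$$
V(q)=\min_i\,(Dq)_i .
$$
For $t<1$, the rows attaining this minimum are A's pure best responses to $q$ in $M_t$. With $u=(1-t)p$, B's payoff from column $j$ against $p$ in $M_t$ is the linear function
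$$
\beta_j(t,u)=t\,r_j+\sum_i u_ib_{ij}.
$$

\begin{Definition}\label{regular}
A node $c$, with $t=I(c)$, is regular if
\begin{itemize}
\item[(R1)] $0<t<1$ and $I$ is differentiable at $c$;
\item[(R2)] in each equilibrium $(p,q)$ of $M_t$, A has at most $|\supp q|$ pure best responses;
\item[(R3)] for each $v>0$, only finitely many equilibria of $M_t$ have $V(q)=v$.
\end{itemize}
Otherwise it is irregular.
\end{Definition}

Differentiability is also used in the original proof. Condition (R2) is the usual nondegeneracy condition for bimatrix games \citep{stengel2021}, imposed only on A and only at equilibria. Both examples violate (R3): the first at $v=\frac14$, and the second at $v=\frac23$, where $q=(\frac13,\frac23)$ and $p$ is arbitrary.

\section{Fundamental Properties of Oracle Games}

We begin by separating A's choice of payment from her choice of row.

\begin{Proposition}\label{split}
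A profile $(p,q,c)$ is an equilibrium of $\gi$ if and only if $(p,q)$ is an equilibrium of $M_{I(c)}$ and $c$ maximizes $V(q)I(x)-x$.
\end{Proposition}

\begin{proof}
A's payoff at $(p,q,x)$ is $\rho\cdot q-(1-I(x))\,p^{\top}Dq-x$, which equals
\begin{equation}\label{identity}
\rho\cdot q-V(q)\;+\;\big[V(q)I(x)-x\big]\;-\;(1-I(x))\big[p^{\top}Dq-V(q)\big].
\end{equation}
The final product is nonnegative, and vanishes exactly when $p$ is a best response to $q$ in $M_{I(x)}$. Hence $(p,x)$ is optimal exactly when that product vanishes and $x$ maximizes the first bracket. B's payoff is his payoff in $M_{I(x)}$.
\end{proof}

The next fact is noted by Young and Belmonte. We derive it from convexity.

\begin{Proposition}\label{finite}
There are at most $2n$ nodes.
\end{Proposition}

\begin{proof}
In a finite two-player game, a strategy is not strictly dominated if and only if it is a best response to some mixed strategy. It is not weakly dominated if and only if it is a best response to some fully mixed strategy \citep[Lemmas 3 and 4]{pearce1984}.

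Suppose column $j$ is a best response to $p$ in $M_t$ and to $p'$ in $M_{t'}$, where $t<t'$. The linear inequalities $\beta_j\ge\beta_k$ then hold along the segment from $(t,(1-t)p)$ to $(t',(1-t')p')$. So for $t<s<t'$, column $j$ is a best response in $M_s$ to some strategy, which is fully mixed if $p$ is. As $I$ is monotone, the payments at which column $j$ is undominated form an interval.
\end{proof}

\section{Main Results}

We first recover Theorem 1 of \citet{young2020}.

\begin{Theorem}\label{conditions}
Let $I$ be differentiable at $c>0$. Then $(p,q,c)$ is an equilibrium of $\gi$ if and only if $(p,q)$ is an equilibrium of $M_{I(c)}$ and $V(q)I'(c)=1$.
\end{Theorem}

\begin{proof}
The concave function $V(q)I(x)-x$ is maximal at $c$ exactly when its derivative vanishes there. Apply Proposition~\ref{split}.
\end{proof}

If $I$ first reaches $1$ at $x_1$, larger payments are strictly dominated and we put $P=[0,x_1]$. Otherwise we put $P=[0,\infty)$. The hypotheses of the original uniqueness theorem are as follows.
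\begin{itemize}
\item[(H1)] $I$ is strictly increasing and strictly concave on $P$.
\item[(H2)] For each $x\in P$ that is not a node, $M_{I(x)}$ has a unique equilibrium $(p(x),q(x))$.
\item[(H3)] $V(q(x))$ is nonincreasing over these $x$.
\end{itemize}

At a regular node, the equilibria with positive value of information do come from the two sides.

\begin{Lemma}\label{node}
Assume (H1) and (H2). Let $c$ be a regular node, and let $(p,q)$ be an equilibrium of $M_{I(c)}$ with $V(q)>0$. Then $p=\lim_{x\to c}p(x)$, and $q(x)$ has constant values $q^-$ just below $c$ and $q^+$ just above $c$. Moreover $q$ lies on the segment $[q^-,q^+]$, possibly a single point, on which $V$ is affine and injective.
\end{Lemma}

\begin{proof}
Let $t=I(c)$, let $S=\supp p$, and let $T$ be the set of B's pure best responses to $p$ in $M_t$.

We first hold $p$ fixed. The strategies $y$ for which $(p,y)$ is an equilibrium of $M_t$ form a polytope $Q\subset\RR^T$. It is defined by $|S|$ equations, namely that $\sum y_j=1$ and that the rows in $S$ tie, together with the inequalities that $y_j\ge0$ and that no other row does better. On $Q$, the function $V(y)=p^{\top}Dy$ is affine. It is also injective. Otherwise it would be constant and positive along a segment through a relative interior point of $Q$ near $q$, contrary to (R3). Hence $\dim Q\le1$.

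Let $y$ be a vertex of $Q$, with support $T'\subseteq T$ and set of pure best responses $S'\supseteq S$. The number of inequalities tight at $y$ is
$$
k=|S'\setminus S|+|T\setminus T'| .
$$
Including the equations, there are $|T|+|S'|-|T'|$ tight constraints, which is at most $|T|$ by (R2). At a vertex these constraints have rank $|T|$. So $|S'|=|T'|$ and they are independent. Thus $Q$ is a $k$-dimensional orthant near $y$, up to an affine change of coordinates, and $k=\dim Q\le1$.

We now hold $y$ fixed and vary $(s,u)\in\RR\times\RR^{S'}$, starting from $z=(t,(1-t)p)$. Require that $s+\sum u_i=1$ and that the $\beta_j(s,u)$ agree for $j\in T'$. These are $|T'|$ linear equations in $|T'|+1$ unknowns, so they hold on a line $L$ through $z$. A point of $L$ near $z$ gives an equilibrium $(u/(1-s),y)$ of $M_s$, provided that $u\ge0$ and no column outside $T'$ pays more. Exactly $k$ of these inequalities are tight at $z$. Near $z$ they therefore all hold on both halves of $L$ if $k=0$, and on at least one half if $k=1$.

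The coordinate $s$ is not constant on $L$. If it were, $M_t$ would have infinitely many equilibria $(p',y)$. For $V(y)>0$ this contradicts (R3). For $V(y)=0$ it is impossible, since A then has only one best response to $y$, each column of $D$ having only one zero.

By (H2) and Proposition~\ref{finite}, it follows that $q(x)=y$ and $p(x)\to p$ as $x$ approaches $c$ from at least one side, and from both sides if $k=0$. If $k=1$, the two vertices of $Q$ must occupy opposite sides, again by (H2). In either case $p=\lim_{x\to c}p(x)$ and $Q=[q^-,q^+]$.
\end{proof}

We can now prove the corrected form of Theorem 2 of \citet{young2020}.

\begin{Theorem}\label{unique}
Assume (H1)--(H3). There is a payment $x^*$ with the following properties.
\begin{enumerate}
\item $\gi$ has an equilibrium with payment $x^*$.
\item Apart from equilibria whose payment is an irregular node, $\gi$ has at most one equilibrium, and its payment is $x^*$.
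\end{enumerate}
In particular, if every node is regular, then $\gi$ has exactly one equilibrium.
\end{Theorem}

\begin{proof}
For $v\ge0$, let $X(v)\in P$ be the maximizer of $vI(x)-x$. It lies in $[0,v]$ and is unique by (H1), so it is continuous in $v$. Adding the optimality inequalities for $v$ and $v'$ gives $(v'-v)\big(I(X(v'))-I(X(v))\big)\ge0$, so $X$ is nondecreasing. By Proposition~\ref{split}, the equilibria of $\gi$ are the triples $(p,q,x)$ such that $(p,q)$ is an equilibrium of $M_{I(x)}$ and $x=X(V(q))$.

Away from the finitely many nodes, define
$$
g(x)=X\big(V(q(x))\big)-x .
$$
By (H3), $g$ is strictly decreasing, and it is eventually negative if $P$ is unbounded. So there is exactly one $x^*\in P$ such that, wherever $g$ is defined,
\begin{equation}\label{cross}
g(x)>0\ \text{ for } x<x^*,\qquad g(x)<0\ \text{ for } x>x^* .
\end{equation}

{\it Existence.} Let $J$ be a compact interval that is a neighborhood of $x^*$ in $P$ and contains no node except possibly $x^*$. For $x\in J$, send $(p,q,x)$ to the set of triples consisting of a best response to $q$ in $M_{I(x)}$, a best response to $p$ in $M_{I(x)}$, and the point of $J$ nearest to $X(V(q))$. This correspondence from a compact convex set to itself has a closed graph and nonempty convex values, so it has a fixed point $(p,q,x)$ \citep{kakutani1941}. If $x<x^*$, then $q=q(x)$ and $X(V(q))>x$ by \eqref{cross}, so the nearest point of $J$ also exceeds $x$, a contradiction. Likewise $x>x^*$ is impossible. Thus $x=x^*$, and since $J$ is a neighborhood of $x^*$ in $P$, we get $X(V(q))=x^*$.

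{\it Uniqueness.} Let $(p,q,c)$ be an equilibrium. If $c$ is not a node, then $(p,q)=(p(c),q(c))$ and $g(c)=0$, so $c=x^*$. If $c$ is a regular node, then $V(q)=1/I'(c)>0$ by Theorem~\ref{conditions}, and Lemma~\ref{node} determines both $p$ and $q$ from $c$. For payments $x<c<x'$ that are not nodes, the lemma and (H3) also give
$$
V(q(x))\ge V(q^-)\ge V(q)\ge V(q^+)\ge V(q(x')).
$$
Applying $X$ and using $X(V(q))=c$ yields $g(x)>0>g(x')$. So again $c=x^*$.
\end{proof}

\noindent{\bf Remarks:}

1) Allowing A to randomize her payment adds no equilibria under (H1). By \eqref{identity}, all her best responses to $q$ involve the same payment $X(V(q))$.

\smallskip

2) Condition (R3) cannot be weakened if uniqueness is to hold at every price of information. Assume (H1)--(H3), and (R1) and (R2) at every node. Replacing $I(x)$ by $I(\lambda x)$, with $\lambda>0$, preserves these conditions and does not affect (R3). If (R3) fails at a node $c$ for the value $v$, then Theorem~\ref{conditions} gives infinitely many equilibria for $\lambda=1/(vI'(c))$. So the equilibrium is unique for every $\lambda>0$ if and only if (R3) holds at every node.

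\section{Generic Games}

We finally check that the added hypothesis excludes few games.

\begin{Proposition}\label{generic}
For all payoff matrices outside a Lebesgue null subset of $\RR^{2mn}$, and for every $I$ that satisfies (H1) and is differentiable in the interior of $P$, all nodes of $\gi$ are regular.
\end{Proposition}

\begin{proof}
We may take $n\ge2$, and work in one of the finitely many open regions on which the $\alpha_j$ are fixed. For sets $S$ of rows and $T$ of columns, consider the matrices
$$
\begin{pmatrix}a_{ST}&\one\end{pmatrix},\qquad
\begin{pmatrix}b_{ST}&\one\\ \one^{\top}&0\end{pmatrix},\qquad
\begin{pmatrix}D_{ST}\\ \one^{\top}\end{pmatrix},
$$
whenever they are square, and in the third case only when $D_{ST}$ has no zero row. Their determinants are nonzero polynomials in the payoffs. For the first two, substitute an identity block, with an extra zero row in the first. For the third, the $d_{ij}$ with $i\ne\alpha_j$ are independent variables. Each row of $D_{ST}$ contains such a variable, and any two rows together contain one in every column. Thus any $h$ rows have variables in at least $h$ columns, and by the marriage theorem \citep{hall1935} we can select one variable per row, in distinct columns. Setting these to $1$ and the others to $0$ gives determinant $\pm1$. So outside a null set all these matrices are nonsingular.

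Next, adding a constant $\gamma_j$ to B's payoffs in column $j$ adds $\gamma_j$ to his payoff from that column in every $M_t$. If a strategy supported on $S$ then makes the columns in $T$ tie for some $t$, the vector $(\gamma_j)_{j\in T}$ lies in a fixed affine space of dimension at most $|S|+1$. By Fubini's theorem, outside a null set every such tie has $|T|\le|S|+1$.

Changing column $j$ alone in this way shifts the continuous function
$$
\mu_j(t)=\max_p\min_{k\ne j}\,(\beta_j-\beta_k)\big(t,(1-t)p\big)
$$
by $\gamma_j$. So outside a null set $\mu_j(0)\ne0$ and $\mu_j(1)\ne0$ for all $j$. Column $j$ is undominated where $\mu_j>0$ and strictly dominated where $\mu_j<0$. Hence no node has $t=0$ or $t=1$, which gives (R1).

Nonsingularity of the first family of matrices gives (R2). For (R3), fix $t<1$ and $v>0$, and take an equilibrium $(p,q)$ of $M_t$ with supports $S,T$ and $V(q)=v$. We have shown that $|S|\le|T|\le|S|+1$. By the second family, B's indifference among any $|S|$ columns of $T$ determines $p$. Since $D_{ST}\,q=v\one$, no row of $D_{ST}$ is zero. By the third family, any $|T|-1$ of these equations, together with $\sum q_j=1$, determine $q$. So there is at most one such equilibrium for each pair of supports.
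\end{proof}

The games satisfying (H2) and (H3) do not themselves form a null set. Consider the open set of $2\times2$ games with
$$
a_{11}>a_{21},\qquad a_{22}>a_{12},\qquad b_{12}>b_{11}>b_{22},\qquad b_{21}>b_{22},
$$
which contains the first example of \citet{young2020}. Against $A_2$, B prefers $B_1$ in every $M_t$. Against $A_1$, his preference switches from $B_2$ to $B_1$ at a single $t_0\in(0,1)$. Below $t_0$ the unique equilibrium is fully mixed, with $q$ independent of $t$. Above $t_0$ column $B_2$ is dominated, the unique equilibrium is $(A_1,B_1)$, and $V=0$.

\section{Conclusion}

Under Young and Belmonte's hypotheses, the payment that A would like to make crosses the payment she actually makes exactly once, and there is an equilibrium at the crossing. Their uniqueness claim fails because a node can carry equilibria that are not mixtures of those on its two sides. At a regular node this cannot happen with a positive value of information. Their theorem therefore holds whenever all nodes are regular, and in particular for almost every game with a differentiable oracle function. We have not classified the equilibria at irregular nodes, and we do not claim that (R1) or (R2) is necessary for uniqueness.

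\end{document}
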